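# A SHORT CONVERGENCE PROOF FOR THE INERTIAL DOUBLE PROJECTION ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Suantai, Kesornprom, and Cholamjiak: for a consistent split feasibility problem in real Hilbert spaces, every infinite sequence generated by their inertial double projection algorithm with summable inertial parameters converges weakly to a solution. The proof needs no lower bound on the stepsizes and allows the extrapolated points to be infeasible. We also show that the line search can fail to terminate at an infeasible point, and we give a safeguard that removes this difficulty.

**Keywords.** Inertial technique; Line search; Regularized gap function; Split feasibility problem; Weak convergence.

## 1. Introduction

The purpose of this note is to simplify the convergence analysis of an inertial method for the split feasibility problem (SFP) of Censor and Elfving [1]. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The SFP asks for a point of
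$$\Gamma=\{x\in C: Ax\in Q\}.$$

Put $F(x)=A^*(I-P_Q)Ax$, where $P_D$ denotes the metric projection onto $D$. In 2002, Byrne [2] studied the CQ iteration
$$x_{n+1}=P_C(x_n-\beta F(x_n)),\qquad 0<\beta<2/\|A\|^2.$$
Line searches avoid the need to know $\|A\|$. They are used in the projection and contraction methods of Dong et al. [3], and in the double projection method of Dang et al. [4], which has the form
$$y_n=P_C(x_n-\beta_nF(x_n)),\qquad x_{n+1}=P_C(x_n-t\alpha_nF(y_n)).$$
Inertial extrapolation, which goes back to Polyak [5], has been combined with several related schemes; see [6, 7].

In 2023, Suantai, Kesornprom, and Cholamjiak [8] applied the step of [4] at the extrapolated point $w_n=x_n+\theta_n(x_n-x_{n-1})$. Their main result [8, Theorem 3.1] asserts weak convergence of the generated sequence when $\Gamma\neq\emptyset$ and $\sum\theta_n<\infty$. Their proof, the only one we know, draws on six preliminary lemmas and on two line search lemmas taken from [4]. It first shows that $w_n-y_n\to0$, then compares projection residuals at different stepsizes by means of a lower bound on $\beta_n$, and finally estimates $(I-P_Q)Aw_n$. That lower bound and the estimate [8, (3.5)] can both fail when $w_n\notin C$ (Example 4.1).

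In this note, we prove the theorem under its original hypotheses from two inequalities, (3.3) and (3.5), which hold for every $w_n\in H_1$. We need no stepsize bound, no comparison of residuals, and no limit or boundedness statement about $y_n$. Apart from basic Hilbert space facts, the only result quoted is the firm nonexpansiveness of projections.

The ingredients have earlier sources. Inequality (3.3) is a bound on the regularized gap function of Fukushima [9], and drawing information from a rejected trial step is standard for Armijo rules [10]. Inequality (3.5) is the descent estimate of [4, 8], except that we retain a cocoercivity term that [8] discards; the same term enters the step length of [3]. Treating inertia as a summable perturbation is done in [6]. Step 2 of our proof combines the boundedness argument of [11], also used in [8], with quasi-Fejér monotonicity [12], and Step 4 is Opial's argument [13].

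## 2. Preliminaries

We assume throughout that $\Gamma\ne\emptyset$, and we write $\rightharpoonup$ for weak convergence. Recall from [14, Chapter 4] that, for a nonempty closed convex set $D$, both $T=P_D$ and $T=I-P_D$ satisfy
$$\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2\quad\text{for all }x,y.$$
In particular, both maps are nonexpansive.

Put $R(x)=(I-P_Q)Ax$, so that $F=A^*R$, and fix $L>0$ with $L\ge\|A\|^2$. Then $F$ is $L$-Lipschitz, and
$$\langle F(x)-F(y),x-y\rangle=\langle R(x)-R(y),Ax-Ay\rangle\ge\|R(x)-R(y)\|^2\ge0. \tag{2.1}$$
Since $R$ and $F$ vanish on $\Gamma$, it follows that
$$\langle F(x),x-z\rangle\ge\|R(x)\|^2\ge\frac1L\|F(x)\|^2\qquad(x\in H_1,\ z\in\Gamma). \tag{2.2}$$

## 3. The Double Projection Algorithm

We begin by recalling the method of [8].

**Algorithm 3.1.** Fix $x_0,x_1\in H_1$, parameters $\gamma>0$, $\ell\in(0,1)$, $\lambda>1$, $t\in(0,2)$, and numbers $\theta_n\ge0$. For $n\ge1$, set
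$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\beta_nF(w_n)),$$
where $\beta_n$ is the first of the trial values $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which
$$\langle F(w_n),w_n-y_n\rangle\ge\lambda\langle F(w_n)-F(y_n),w_n-y_n\rangle. \tag{3.1}$$
Then set
$$x_{n+1}=P_C(w_n-t\alpha_nF(y_n)),\qquad \alpha_n=\frac{\langle F(y_n),w_n-y_n\rangle}{\|F(y_n)\|^2}.$$

If $F(y_n)=0$, the value of $\alpha_n$ does not affect $x_{n+1}$, and we take $\alpha_n=0$.

Write $d_n=\langle F(w_n),w_n-y_n\rangle$. By (3.1) and (2.1), we have $d_n\ge0$. Rearranging (3.1) then gives
$$\alpha_n\|F(y_n)\|^2=\langle F(y_n),w_n-y_n\rangle\ge\Big(1-\frac1\lambda\Big)d_n\ge0, \tag{3.2}$$
and so $\alpha_n\ge0$. For the analysis, fix one trial value $b=\gamma\ell^M$ with $2\lambda Lb\le1$.

**Lemma 3.1.** *Whenever $y_n$ is defined, every $v\in C$ satisfies*
$$\langle F(w_n),w_n-v\rangle\le d_n+\frac{\|w_n-v\|^2}{2b}. \tag{3.3}$$

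*Proof.* Let $w=w_n$, $\beta=\max\{\beta_n,b\}$, and $u=P_C(w-\beta F(w))$. Expanding the inequality $\|w-\beta F(w)-u\|^2\le\|w-\beta F(w)-v\|^2$ gives
$$\langle F(w),w-v\rangle-\frac{\|w-v\|^2}{2\beta}\le\langle F(w),w-u\rangle-\frac{\|w-u\|^2}{2\beta}. \tag{3.4}$$
As $\beta\ge b$, it suffices to show that the right side is at most $d_n$. If $\beta_n\ge b$, this is clear because $u=y_n$. Otherwise, $\beta=b$ was tried and rejected, so
$$\langle F(w),w-u\rangle<\lambda\langle F(w)-F(u),w-u\rangle\le\lambda L\|w-u\|^2\le\frac{\|w-u\|^2}{2\beta}.$$
The right side of (3.4) is then negative, while $d_n\ge0$. □

**Theorem 3.1** ([8, Theorem 3.1]). *Suppose that $\Gamma\neq\emptyset$ and $\sum_{n=1}^\infty\theta_n<\infty$. Then every infinite sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Gamma$.*

*Proof.* Let $z\in\Gamma$ be arbitrary.

*Step 1: descent.* Splitting $w_n-z$ as $(w_n-y_n)+(y_n-z)$ and using (3.2) and (2.2), we get
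$$\langle F(y_n),w_n-z\rangle\ge\Big(\alpha_n+\frac1L\Big)\|F(y_n)\|^2.$$
Since $P_C$ is nonexpansive and $\alpha_n\ge0$, it follows that
$$\begin{aligned}
\|x_{n+1}-z\|^2&\le\|w_n-z-t\alpha_nF(y_n)\|^2\\
&\le\|w_n-z\|^2-t(2-t)\alpha_n^2\|F(y_n)\|^2-\frac{2t}{L}\alpha_n\|F(y_n)\|^2\\
&\le\|w_n-z\|^2-c\,d_n,
\end{aligned}\tag{3.5}$$
where $c=2t(1-1/\lambda)/L>0$ and the last line uses (3.2).

*Step 2: $\|x_n-z\|$ converges and $d_n\to0$.* Put $a_n=\|x_n-z\|$ and $\varepsilon_n=\|w_n-x_n\|$. Then $\varepsilon_n\le\theta_n(a_n+a_{n-1})$, and (3.5) gives $a_{n+1}\le a_n+\varepsilon_n$. Hence
$$\max\{a_{n+1},a_n\}\le(1+2\theta_n)\max\{a_n,a_{n-1}\}.$$
As $\prod(1+2\theta_n)<\infty$, the sequence $\{a_n\}$ is bounded, and therefore $\sum\varepsilon_n<\infty$. The nonnegative sequence $a_n+\sum_{k\ge n}\varepsilon_k$ is nonincreasing, so $a_n$ tends to a limit $a$. By (3.5),
$$0\le c\,d_n\le(a_n+\varepsilon_n)^2-a_{n+1}^2\to0.$$

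*Step 3: $R(x_n)\to0$.* Fix $s\in(0,1)$. For $n\ge2$, we have $x_n\in C$, so $v_n=(1-s)x_n+sz\in C$, and
$$w_n-v_n=s(x_n-z)+(w_n-x_n).$$
Recall that $\{x_n\}$ is bounded, $w_n-x_n\to0$, $d_n\to0$, and $F$ is Lipschitz. Thus (2.2) and Lemma 3.1 yield
$$s\|R(x_n)\|^2\le s\langle F(x_n),x_n-z\rangle=\langle F(w_n),w_n-v_n\rangle+o(1)\le\frac{s^2a^2}{2b}+o(1).$$
Hence $\limsup_n\|R(x_n)\|^2\le sa^2/(2b)$. Letting $s\downarrow0$ gives $R(x_n)\to0$.

*Step 4: weak convergence.* If $x_{n_k}\rightharpoonup p$, then $P_QAx_{n_k}=Ax_{n_k}-R(x_{n_k})\rightharpoonup Ap$. Since $C$ and $Q$ are weakly closed, $p\in\Gamma$. If $p$ and $q$ are two such subsequential limits, then
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
converges by Step 2. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $\Gamma$. □

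**Remark 3.1.** The term containing $t(2-t)$ is simply dropped in (3.5). The same proof therefore covers $t=2$.

## 4. An Example and a Safeguard

The proof of Theorem 3.1 is complete, and this section is not needed for it. The theorem concerns sequences that the algorithm actually generates. The next example shows that the separate termination claim [8, Lemma 3.1] is false in general. It also explains why we avoided the stepsize bound [8, Lemma 3.2] and the estimate [8, (3.5)].

**Example 4.1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $A(\xi,\eta)=\xi+\eta$, $C=\{(\xi,\eta):\eta\le0\}$, and $Q=\{0\}$, so that $0\in\Gamma$. Take $\gamma=1$ and $\theta_1=1/2$. For $\delta>0$, start from the points $x_0=(1+2\delta,-2\delta)$ and $x_1=(1,0)$ of $C$. Then $w_1=(1-\delta,\delta)\notin C$ and $F(w_1)=(1,1)$. For a trial value $\beta>0$,
$$w_1-P_C(w_1-\beta F(w_1))=(\beta,\max\{\beta,\delta\}).$$
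With $\sigma=\beta+\max\{\beta,\delta\}$, the test (3.1) reads $\sigma\ge\lambda\sigma^2$, that is, $\sigma\le1/\lambda$.

(i) If $\delta\ge1/\lambda$, every trial value is rejected.

(ii) If $1/(2\lambda)<\delta<1/\lambda$, the test holds exactly when $\beta\le1/\lambda-\delta$. The search terminates, but $\beta_1\to0$ as $\delta\uparrow1/\lambda$. Hence no positive lower bound depending only on $A,\gamma,\ell,\lambda$ is possible. Moreover, $\beta_1<\delta$, so
$$d_1=\beta_1+\delta<\beta_1+\frac{\delta^2}{\beta_1}=\frac{\|w_1-y_1\|^2}{\beta_1},$$
contrary to [8, (3.5)].

Nontermination can be removed without knowledge of $\|A\|$.

**Corollary 4.1.** *Modify Algorithm 3.1 by testing only $\gamma,\gamma\ell,\dots,\gamma\ell^n$ at iteration $n$. If all these values are rejected, set $\beta_n=0$ and $y_n=w_n$, so that $x_{n+1}=P_Cw_n$. If $\Gamma\ne\emptyset$ and $\sum\theta_n<\infty$, then, for all $x_0,x_1\in H_1$, the modified algorithm generates an infinite sequence that converges weakly to a point of $\Gamma$.*

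*Proof.* Each iteration makes finitely many trials. Inequality (3.1) holds for every $n$, since it reads $0\ge0$ when $y_n=w_n$. Hence $d_n\ge0$ and (3.2) remain valid. For $n\ge M$, either $\beta_n\ge b$ was accepted, or $\beta_n<b$ and $b$ was tried and rejected. Thus the proof of Lemma 3.1 applies for $n\ge M$, and Steps 1–4 go through unchanged. □

## 5. Conclusions

For a consistent SFP with summable inertial parameters, weak convergence of the sequences generated by the algorithm of [8] follows from two inequalities. The descent estimate (3.5) forces $d_n\to0$, and the gap estimate (3.3) converts this into $\operatorname{dist}(Ax_n,Q)\to0$. Neither inequality requires $w_n\in C$. With a cap on the number of trials, the same argument gives convergence from every pair of starting points.
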